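\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\proc}[1]{\par\bigskip\noindent
\fbox{\parbox{0.97\textwidth}{\smallskip #1}}\par\bigskip}
\begin{document}

\title{Online multiplication of 0-1 matrices with hidden two-sided clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Suppose that the rows and the columns of an $n\times n$ 0-1 matrix $A$
can be ordered so that its ones form at most $m$ disjoint rectangles,
where $m\ge n$. Given the orders, $A$ can be multiplied by a vector in
$O(m)$ time. We study the case where the orders are not given.
Finding them is intractable: for every $\epsilon>0$, it is NP-hard to
tell whether $n^{1+\epsilon}$ rectangles suffice or $n^{2-\epsilon}$
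are necessary. Nevertheless, their mere existence can be exploited.
After a deterministic polynomial-time preprocessing of $A$, a
randomized algorithm computes the exact arithmetic product of $A$ and
any 0-1 vector, with high probability, in time
$\tO(n(mn)^{(\omega-1)/(\omega+1)})$. Here $\omega$ is the exponent of
the matrix multiplication subroutine used. The time is $O(n^{1.814})$
for $m=\tO(n)$, and it is truly subquadratic for $m=O(n^{1.457})$.
Our method turns an approximate product into the exact one by rounding.
It also gives truly subquadratic time per vector for every 0-1 matrix
of trace norm $O(n^{1.228})$.
\end{abstract}

\section{Introduction}

Similarity between the rows of an $n\times n$ 0-1 matrix $A$ makes it
cheaper to multiply by $A$. Bj\"orklund and Lingas \cite{BL} follow a
spanning tree of the rows and obtain each entry of the product from
an earlier one. The work per column of the second factor is roughly
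$n$ plus the Hamming cost of the tree. Jansson, Kowaluk, Lingas and
Persson \cite{JKLP}, extending work of Arslan and Chidri \cite{AC11},
replace the rows by $\ell$ cluster centers. This gives an approximate
arithmetic product. They make it exact by visiting the positions where
a row differs from its center. For clusters of radius $\lambda$, the
work per column is $O(n(\ell+\lambda))$.

These methods also work \emph{online}, that is, when $A$ is
preprocessed and the columns of the second factor arrive one at a
time. In this setting, structure appears to be indispensable. The
online matrix-vector conjecture \cite{HKNS} rules out truly
subquadratic time per column for general $A$, even after polynomial
preprocessing. For the Boolean product, Larsen and Williams \cite{LW}
save a factor $2^{\Omega(\sqrt{\log n})}$.

A spanning tree or a set of centers captures similarity in one
direction only. More can be gained by arranging both the rows and the
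columns so that the matrix falls into few uniform rectangles. Floderus
et al.\ \cite{FJLL} used such partitions for matrices in their given
order. A convenient measure is the number of \emph{corners}, that is,
positions $(i,j)$ with
\[A_{i,j}-A_{i-1,j}-A_{i,j-1}+A_{i-1,j-1}\ne 0 .\]
A matrix with $m$ corners can be multiplied by a vector in $O(n+m)$
time by means of prefix sums \cite{BGKM,KLO}. Let $\cor(A)$ be the
minimum number of corners over all orders of the rows and columns.

If the rows or the columns have a spanning tree of Hamming cost $H$,
then $\cor(A)=O(n+H)$. The converse fails. Take $n/2$ words of a binary
code of length $O(\log n)$ and constant relative distance, and stretch
them to length $n/2$ by repeating bits. The block-diagonal matrix formed
by the resulting matrix and its transpose has $O(n\log n)$ corners,
while every spanning tree of its rows or of its columns costs
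$\Omega(n^2)$.

The difficulty is that good orders are usually not part of the input.
They can be computed for matrices of bounded VC-dimension \cite{ABM},
bounded twin-width \cite{BGKM,KLO}, or linear neighborhood complexity
\cite{BDPST}. These algorithms rely on the presence of nearly identical
rows or columns. Bonnet et al.\ \cite{BGKM} ask on which graph classes
one can efficiently compute sparse \emph{signed tree models}, a closely
related representation. For a similar ordering problem arising in
databases, Alway, Blais and Salihoglu \cite{ABS} proved that the exact
optimum is NP-hard to compute. No truly subquadratic online algorithm
seems to be known under the sole assumption that $\cor(A)$ is small,
even when $\cor(A)=\tO(n)$.

\subsection{Our contributions}

Let $\omega\in(2,3)$ be the exponent of any fixed matrix multiplication
algorithm, and let $A$ be an $n\times n$ 0-1 matrix. In the first two
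results below, the preprocessing is deterministic and takes polynomial
time. A query is a 0-1 vector $v$. It is answered by a randomized
algorithm that returns the exact arithmetic product $Av$ with high
probability.
\begin{enumerate}
\item With $m=\max\{n,\cor(A)\}$, a query can be answered in time
\[\tO\big(n\,(mn)^{(\omega-1)/(\omega+1)}\big)\]
(Theorem~\ref{theo: corners}). Neither the orders nor $m$ have to be
known. The bound is truly subquadratic if $m\le n^{2/(\omega-1)-\delta}$
for a constant $\delta>0$.
\item If $r\ge\sqrt n$ and the rows of $A$ have average squared
Euclidean distance at most $r$ from an $r$-dimensional subspace, then a
query can be answered in $\tO(nr^{\omega-1})$ time
(Theorem~\ref{theo: tail}). In particular, if $A$ has trace norm at most
$\gamma n$, where $\gamma\ge1$, then the time is
$\tO(n^{(\omega+1)/2}\gamma^{\omega-1})$ (Corollary~\ref{cor: trace}).
\item For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish
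$\cor(A)\le n^{1+\epsilon}$ from $\cor(A)\ge n^{2-\epsilon}$
(Theorem~\ref{theo: hard}). The same gap holds for rectangle partitions
and, up to constant factors, for signed tree models. Thus, unless
$\mathrm{P}=\mathrm{NP}$, the first result cannot be obtained by
computing good orders.
\end{enumerate}
With $\omega=2.372$ \cite{ADV25}, the first bound is $O(n^{1.814})$ for
$m=\tO(n)$ and truly subquadratic for $m=O(n^{1.457})$. The second is
truly subquadratic for trace norm $O(n^{1.228})$; every 0-1 matrix has
trace norm at most $n^{1.5}$. Strassen's algorithm \cite{Str} already
gives $O(n^{1.95})$ for $m=\tO(n)$. The bound $9/4$ on the exponent in
the recent preprint \cite{OAI} would give $O(n^{1.77})$, and the range
$m\le n^{1.6-\delta}$.

These are results about online multiplication. When all $n$ columns
are available at once, ordinary fast matrix multiplication is faster.

\subsection{Techniques}

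As in \cite{JKLP}, we first compute an approximate product from a
matrix of low rank. Our error matrix is real and dense, so we cannot
visit its nonzero entries. Instead, we split the query vector randomly
into so many parts that, after one calibration per row, the error on
each part is less than $1/2$. Rounding then removes it. The parts are
handled together by one fast matrix multiplication. Larsen and Williams
\cite{LW} also apply fast matrix multiplication to the pieces of a
single query, in their case through the polynomial method.

To exploit hidden orders, we show that subtracting a suitable earlier
row from each row leaves a matrix of small trace norm. We do not know
how to find these rows. However, a convex program finds fractional
substitutes, and Maurey's sampling argument \cite{Pis} makes them sparse.

The hardness proof is a reduction from Label Cover. Its combinatorial
core is in the spirit of the hardness of $(2+\epsilon)$-SAT due to
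Austrin, Guruswami and H{\aa}stad \cite{AGH}, with truth values replaced
by positions in an order.

\subsection{Article organization}

Section 2 fixes the notation. Section 3 presents the rounding method.
Section 4 applies it to matrices with few corners in unknown orders.
Section 5 proves that such orders are hard to find. The last section
lists what remains open.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\tO$ hides factors polylogarithmic
in $n$. Time is \emph{truly subquadratic} if it is $O(n^{2-\delta})$ for
a constant $\delta>0$. \emph{With high probability} (w.h.p.) means with
probability at least $1-n^{-c}$, for an arbitrary constant $c$ fixed in
advance. We assume that $n$ is sufficiently large.

Our model is the word RAM with words of $O(\log n)$ bits. A matrix is
\emph{short} if its entries are fixed-point numbers of $O(\log n)$ bits.
By $T(p,q,r)$ we denote the time needed to read and multiply short
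matrices of sizes $p\times q$ and $q\times r$. We assume that
$T(r,r,r)=\tO(r^\omega)$.

The $i$-th row of a matrix $M$ is $M_i$, and $\|M_i\|$ is its Euclidean
norm. Corners are counted at the positions $(i,j)\in[n]^2$, with row $0$
and column $0$ taken to be zero. A \emph{rectangle} is a product of two
intervals. If the ones of a 0-1 matrix are partitioned into $s$
rectangles, then it has at most $4s$ corners.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$. The
Frobenius norm satisfies $\|M\|_F^2=\sum_i\sigma_i^2$, and the
\emph{trace norm} is $\|M\|_*=\sum_i\sigma_i$. Put
\[\tail_r(M)=\min_{\mathrm{rank}(L)\le r}\|M-L\|_F^2=\sum_{i>r}\sigma_i^2 .\]
The Cauchy--Schwarz inequality and the bound $\sigma_{r+1}\le\|M\|_*/r$
give
\begin{equation}\label{eq: norms}
\|M\|_*\le\sqrt{\mathrm{rank}(M)}\,\|M\|_F,\qquad
\tail_r(M)\le\|M\|_*^2/r .
\end{equation}

The first of the following facts is obtained by computing a truncated
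singular value decomposition to inverse polynomial accuracy.

\begin{proposition}[see \cite{GVL}]\label{fact: svd}
Let $M$ be a rational $n\times n$ matrix with entries of absolute value
$n^{O(1)}$, and let $r=O(n)$. Short matrices $X$ and $Z$ of sizes
$n\times r$ and $r\times n$ with $\|M-XZ\|_F^2\le\tail_r(M)+1$ can be
computed in deterministic polynomial time.
\end{proposition}

An instance of \emph{Label Cover} is a bipartite graph with sides
$U,U'$ and a map $\pi_e:[\ell]\to[\ell]$ for each edge $e$. A labeling
$\sigma:U\cup U'\to[\ell]$ \emph{satisfies} $e=(u,u')$ if
$\pi_e(\sigma(u))=\sigma(u')$.

\begin{proposition}[\cite{ALMSS,Raz}]\label{fact: lc}
For every $\eta>0$ there is a constant $\ell$ for which it is NP-hard to
distinguish the instances where some labeling satisfies all edges from
those where every labeling satisfies less than an $\eta$ fraction of
them.
\end{proposition}

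\section{From an approximate product to the exact one}

Let $A$ be a $p\times n$ 0-1 matrix, where $p\le n$. A \emph{predictor of
rank $R$} for $A$ consists of
\begin{itemize}
\item short matrices $X$ and $Z$ of sizes $p\times R$ and $R\times n$, and
\item for each $i\in[p]$, a list of $t_i$ indices from
$\{0,\dots,i-1\}$, with repetitions allowed and $1\le t_i\le n^{O(1)}$.
\end{itemize}
The index $0$ stands for the zero row. For $i,k\in[p]$, let $W_{ik}$ be
the fraction of the $i$-th list that equals $k$. The \emph{error} of the
predictor is
\[E=A-WA-XZ .\]
Thus, a row is predicted by an average of earlier rows plus a term of
low rank.

Fix an integer $\lambda\in[9n]$, and set
$\theta=1/\lceil 40(c+4)\ln n\rceil$ and $b=\lambda/\theta$. Row $i$ is
\emph{heavy} if $\|E_i\|^2>\lambda$, and \emph{light} otherwise. An entry
$E_{ij}$ is \emph{large} if $|E_{ij}|>\theta$, and \emph{small}
otherwise. We store $A$, the predictor, the matrix $E$, and the lists
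of large entries of the light rows. All stored numbers are rationals
with $O(\log n)$ bits.

\proc{{\bf procedure} $MMROUND$-$Query(v)$
\par\smallskip\noindent
{\em Input}: The stored data and a vector $v\in\{0,1\}^n$.
\par\noindent
{\em Output}: The arithmetic product $Av$, w.h.p.
\begin{enumerate}
\item Put each $j\in[n]$ into one of the sets $J_1,\dots,J_b$,
independently and uniformly at random. Let $v^s$ agree with $v$ on $J_s$
and be zero elsewhere.
\item Form the $R\times b$ matrix with columns $Zv^1,\dots,Zv^b$.
Multiply $X$ by it to obtain a $p\times b$ matrix $Q$.
\item For $i=1,\dots,p$, compute $y_{i1},\dots,y_{ib}$ as follows.
\begin{enumerate}
\item If row $i$ is heavy, compute $y_{is}=A_iv^s$ directly for all $s$.
\item Otherwise, compute
$g_i=\sum_{j\in J_1,\ E_{ij}\text{ small}}E_{ij}v_j$. For each $s$, let
$y_{is}$ be the integer nearest to
\[Q_{is}+\sum_{k<i}W_{ik}\,y_{ks}
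+\sum_{j\in J_s,\ E_{ij}\text{ large}}E_{ij}v_j+g_i .\]
\end{enumerate}
\item Return the vector with entries $\sum_{s}y_{is}$, $i\in[p]$.
\end{enumerate}}

The small entries of $E$ are read only on $J_1$. Their contribution
there is used in place of their contribution on every other part.

\begin{lemma}\label{lem: correct}
For every $v\in\{0,1\}^n$, $MMROUND$-$Query(v)$ returns $Av$ w.h.p.
\end{lemma}
\begin{proof}
For a light row $i$, let
$\xi_{is}=\sum_{j\in J_s,\ E_{ij}\text{ small}}E_{ij}v_j$. For fixed $i$
and $s$, this is a sum of independent random variables, one for each
small entry, and each of them is within $\theta$ of its mean. The
variance of $\xi_{is}$ is at most $\|E_i\|^2/b\le\theta$. Its mean
$\mu_i$ does not depend on $s$. By Bernstein's inequality,
\[\Pr\Big[|\xi_{is}-\mu_i|\ge\frac14\Big]
\le2\exp\Big(-\frac{1/16}{2(\theta+\theta/12)}\Big)
\le2e^{-1/(40\theta)}\le2n^{-c-4}.\]
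There are at most $n^3$ pairs $(i,s)$. Hence, w.h.p.,
$|\xi_{is}-\xi_{i1}|<1/2$ for all light rows $i$ and all $s$.

Assuming this, we show by induction on $i$ that $y_{is}=A_iv^s$. This is
clear for a heavy row. For a light row, we have $g_i=\xi_{i1}$. Since
$A=XZ+WA+E$, the induction hypothesis shows that the number rounded in
Step 3(b) equals $A_iv^s-\xi_{is}+\xi_{i1}$. The integer nearest to it
is $A_iv^s$. Finally, $v=\sum_sv^s$.\qed
\end{proof}

\begin{lemma}\label{lem: time}
If there are $h$ heavy rows, then $MMROUND$-$Query(v)$ can be implemented
in time
\[\tO\Big(T(p,R,\lambda)+nR+\lambda\sum_{i=1}^pt_i+\frac{pn}{\lambda}+hn\Big).\]
\end{lemma}
\begin{proof}
Each column of $Z$ contributes to only one of the vectors $Zv^s$. As
$b=\tO(\lambda)$, Steps 1 and 2 take $\tO(nR+T(p,R,\lambda))$ time. A
heavy row costs $O(n+b)=\tO(n)$. A light row $i$ has at most
$\lambda/\theta^2$ large entries, so it costs $\tO(|J_1|+\lambda t_i)$.
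By the Chernoff bound, $|J_1|=O(n/b+\log n)$ with probability at least
$1-n^{-c-1}$, and we abort otherwise. Step 4 takes $O(pb)$ time.\qed
\end{proof}

Each query uses fresh random bits, so the queries may be chosen
adaptively. Vectors with integer entries of absolute value $n^{O(1)}$
reduce to $O(\log n)$ queries by separating signs and binary digits.

Our first application does not need the lists.

\begin{theorem}\label{theo: tail}
Let $A$ be an $n\times n$ 0-1 matrix, and let $r$ be a given integer with
$\sqrt n\le r\le n$ and $\tail_r(A)\le nr$. After a deterministic
polynomial-time preprocessing, $Av$ can be computed w.h.p.\ in
$\tO(nr^{\omega-1})$ time for any $v\in\{0,1\}^n$.
\end{theorem}
\begin{proof}
Take $X,Z$ from Proposition~\ref{fact: svd}, and let every list consist of
the single index $0$. Then $E=A-XZ$ and $\|E\|_F^2\le2nr$. Put
$\lambda_a=2^{a+1}r$, and assign row $i$ to the least $a\ge0$ with
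$\|E_i\|^2\le\lambda_a$. This gives $O(\log n)$ groups, and the size
$p_a$ of group $a$ satisfies $p_a\lambda_a\le4nr$.

A group with $p_a\le r$ is multiplied by $v$ directly in $O(nr)$ time.
For any other group, $\lambda_a<4n$, and we run $MMROUND$-$Query$ on its
rows with $\lambda=\lambda_a$. There are no heavy rows. Cutting the
matrices into $r\times r$ blocks gives
\[T(p_a,r,\lambda_a)=\tO\big((p_a/r)(\lambda_a/r)\,r^\omega\big)
=\tO(nr^{\omega-1}).\]
Since $r\ge\sqrt n$, the other terms in Lemma~\ref{lem: time} are
$O(nr)$.\qed
\end{proof}

\begin{corollary}\label{cor: trace}
Let $A$ be an $n\times n$ 0-1 matrix with $\|A\|_*\le\gamma n$, where
$1\le\gamma\le\sqrt n$. After a deterministic polynomial-time
preprocessing, $Av$ can be computed w.h.p.\ in
$\tO(n^{(\omega+1)/2}\gamma^{\omega-1})$ time for any $v\in\{0,1\}^n$.
\end{corollary}
\begin{proof}
For $r=\lceil\gamma\sqrt n\rceil$, we have
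$\tail_r(A)\le\gamma^2n^2/r\le nr$ by (\ref{eq: norms}).\qed
\end{proof}

\section{Multiplication without knowing the orders}

In this section, $A$ is an $n\times n$ 0-1 matrix and
$m=\max\{n,\cor(A)\}\le n^2$. We fix orders of the rows and columns
attaining $\cor(A)$ and call them \emph{hidden}. They appear only in the
analysis, through the next two lemmata.

\begin{lemma}\label{lem: tail}
For every $r\in[n]$, we have $\tail_{2r}(A)\le4mn^2/r^2$.
\end{lemma}
\begin{proof}
Cut each hidden order into at most $r$ intervals of length at most
$\lceil n/r\rceil\le2n/r$. This cuts $A$ into blocks, of which at most $m$
contain a corner. Let $L$ be obtained from $A$ by setting these blocks
to zero. Then $\|A-L\|_F^2\le4mn^2/r^2$.

In a block without corners, the entries have the form $f(i)+g(j)$.
Hence, $L$ is the sum of a matrix whose rows are constant on each column
interval and a matrix whose columns are constant on each row interval.
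Each of the two has rank at most $r$.\qed
\end{proof}

From now on, row indices refer to the order in which $A$ is given, and
$A_0$ is the zero row. Let $\Delta=4\lceil\log_2n\rceil+4$. Let
$\mathcal Y$ be the polytope of nonnegative, strictly lower triangular
$n\times n$ matrices with row sums at most $1$ and column sums at most
$\Delta$. The first half of the next proof is the familiar analysis of
greedy online Steiner trees \cite{IW}.

\begin{lemma}\label{lem: parent}
There is a matrix $Y^*\in\mathcal Y$ with $\|(I-Y^*)A\|_*=\tO(\sqrt{mn})$.
\end{lemma}
\begin{proof}
Place the rows on a line in the hidden order, starting with $A_0$. Let
the distance from a row to the preceding one be $1$ plus the number of
corners in that row. The total length $\Lambda$ is at most $2m$.

A \emph{change} of a vector is a pair of different entries that are
consecutive in the hidden column order. The difference of two
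consecutive rows on the line changes only at corners. Therefore, the
number of changes in the difference of any two rows is at most their
distance on the line.

For $i\in[n]$, let the \emph{parent} of $i$ be a row among $0,\dots,i-1$
that is nearest to $i$ on the line, and let $d_i$ be its distance from
$i$. The rows with $d_i\ge x$ are at distance at least $x$ from each
other and from row $0$, so there are at most $\Lambda/x$ of them. Thus,
the $s$-th largest $d_i$ is at most $\Lambda/s$, and
\[M:=\sum_id_i=O(m\log n).\]
Suppose that $i<i'$ have the same parent $k$ and lie on the same side of
it. Row $i'$ is at least as close to $k$ as to $i$, so $d_{i'}\le d_i/2$.
Since $1\le d_i\le2n^2$, every row has at most
$2(\log_2(2n^2)+1)\le\Delta$ children. Set $Y^*_{ik}=1$ if $k\ge1$ is the
parent of $i$, and $Y^*_{ik}=0$ otherwise. Then $Y^*\in\mathcal Y$.

The matrix $D=(I-Y^*)A$ has entries in $\{-1,0,1\}$, and its rows have at
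most $M$ changes in total. For $a=0,\dots,\lceil\log_2n\rceil$, cut the
hidden column order into consecutive intervals of length $2^a$, the last
one possibly shorter. Obtain $D^{(a)}$ from $D$ by replacing each column
with the first column of its interval. In particular, $D^{(0)}=D$.

For $a<\lceil\log_2n\rceil$, the matrix $D^{(a)}-D^{(a+1)}$ has rank at
most $2n/2^a$. Its entries have absolute value at most $2$. In each row,
they vanish on every interval of level $a+1$ in which that row of $D$
has no change. Its squared Frobenius norm is therefore at most
$4M\cdot2^{a+1}$. By (\ref{eq: norms}), its trace norm is at most
$4\sqrt{nM}$. The last matrix $D^{(a)}$ has rank at most one and trace
norm at most $n$. The triangle inequality gives
$\|D\|_*\le n+4\sqrt{nM}\lceil\log_2n\rceil=\tO(\sqrt{mn})$.\qed
\end{proof}

The following procedure builds a predictor from a fractional substitute
for $Y^*$.

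\proc{{\bf procedure} $MMROUND$-$Preproc(A,r)$
\par\smallskip\noindent
{\em Input}: An $n\times n$ 0-1 matrix $A$ and $r\in[n]$.
\par\noindent
{\em Output}: A predictor of rank $3r$ for $A$.
\begin{enumerate}
\item Find a rational $Y\in\mathcal Y$ that minimizes $\|(I-Y)A\|_*$ up
to an additive error of $1$. Put $Y_{i0}=1-\sum_{k\ge1}Y_{ik}$.
\item Apply Proposition~\ref{fact: svd} to $(I-Y)A$ with rank $r$ and to
$A$ with rank $2r$. Write the results as
\[(I-Y)A=X_1Z_1+F,\qquad A=X_2Z_2+G,\]
and let $G_0$ be the zero row.
\item For each $i\in[n]$, set
\[\bar G_i=\sum_{k<i}Y_{ik}G_k,\quad V_i=\sum_{k<i}Y_{ik}\|G_k\|^2,\quad
t_i=\max\{1,\lceil V_i/r\rceil\}.\]
Start with $u=0$ and repeat $t_i$ times: choose $k\in\{0,\dots,i-1\}$
minimizing $\|u+G_k-\bar G_i\|$, append $k$ to the $i$-th list, and add
$G_k-\bar G_i$ to $u$. Let $W$ be the matrix defined by these lists.
\item Let $X$ consist of $X_1$ and $(Y-W)X_2$ side by side, and let $Z$
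consist of $Z_1$ above $Z_2$. Round $X$ to a short matrix, finely enough
that each row of $XZ$ moves by a vector of norm at most $1$.
\end{enumerate}}

\begin{lemma}\label{lem: preproc}
$MMROUND$-$Preproc(A,r)$ runs in deterministic polynomial time. Its
output satisfies $r\sum_it_i=\tO(nr+mn^2/r^2)$. For $\lambda=9r$, the
number of heavy rows is $\tO(mn/r^2)$.
\end{lemma}
\begin{proof}
Step 1 minimizes a convex function over an explicit polytope. The
function has a polynomially bounded Lipschitz constant and can be
evaluated to any required accuracy, so the ellipsoid method \cite{GLS}
applies. The other steps clearly take polynomial time. The rounding in
Step 4 is possible because the entries of $X$ and $Z$ are polynomially
bounded.

Lemma~\ref{lem: parent} with (\ref{eq: norms}), and
Lemma~\ref{lem: tail}, give respectively
\[\|F\|_F^2=\tO(mn/r),\qquad\|G\|_F^2=O(mn^2/r^2).\]
The column sums of $Y$ are at most $\Delta$, so
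$\sum_iV_i\le\Delta\|G\|_F^2$. The bound on $r\sum_it_i$ follows.

Consider one repetition in Step 3. If $k$ were drawn with probability
$Y_{ik}$, then $G_k-\bar G_i$ would have mean zero, and the expectation of
$\|u+G_k-\bar G_i\|^2$ would be at most $\|u\|^2+V_i$. The chosen $k$ does
at least as well. Hence, $\|u\|^2\le t_iV_i$ at the end. The $i$-th row of
$(W-Y)G$ is $u/t_i$, so its squared norm is at most $V_i/t_i\le r$.

Before the rounding in Step 4, the error of the predictor is
\[A-WA-X_1Z_1-(Y-W)X_2Z_2=F+(Y-W)G .\]
After it, $\|E_i\|\le\|F_i\|+\sqrt r+1$. Thus, a row with
$\|F_i\|^2\le r$ is light for $\lambda=9r$. There are at most
$\|F\|_F^2/r=\tO(mn/r^2)$ other rows.\qed
\end{proof}

Combining Lemmata \ref{lem: correct}, \ref{lem: time} and
\ref{lem: preproc}, we obtain our main result.

\begin{theorem}\label{theo: corners}
Let $A$ be an $n\times n$ 0-1 matrix, and let $m=\max\{n,\cor(A)\}$. Given
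only $A$, one can preprocess it in deterministic polynomial time so that,
for any $v\in\{0,1\}^n$, the arithmetic product $Av$ can be computed
w.h.p.\ in time
\[\tO\big(n\,(mn)^{(\omega-1)/(\omega+1)}\big).\]
\end{theorem}
\begin{proof}
Use the output of $MMROUND$-$Preproc(A,r)$ with $\lambda=9r$. We have
$T(n,3r,9r)=\tO(nr^{\omega-1})$, and $n^2/r\le mn^2/r^2$ because
$r\le m$. By Lemmata \ref{lem: time} and \ref{lem: preproc}, a query takes
\[\tO\big(nr^{\omega-1}+mn^2/r^2\big)\]
time. The value $r=\lceil(mn)^{1/(\omega+1)}\rceil\le n$ gives the claimed
bound.

Correctness does not depend on $r$, and the bound of
Lemma~\ref{lem: time} can be evaluated once a predictor has been built.
We can therefore try all $r\in[n]$ and keep the predictor with the
smallest bound.\qed
\end{proof}

A signed tree model with $s$ transversal pairs yields an order of the
vertices in which the ones of the adjacency matrix are partitioned into
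$O(s)$ rectangles \cite[Theorem 1]{BGKM}. Theorem~\ref{theo: corners}
therefore applies, with $m=O(n+s)$, to the adjacency matrix of any graph
that has such a model. The model need not be supplied.

\section{Hardness of finding the orders}

The rows of our matrices come in groups, each indexed by all binary
strings of some length. In any order of a group, some bit changes very
often. In a lexicographic order, we can choose which bits change rarely.
The same holds for the columns. We use Label Cover to make it hard to
avoid a block in which a fast row bit meets a fast column bit.

Fix an integer $K\ge2$, let $\eta=1/(18K^3)$, and take $\ell$ from
Proposition~\ref{fact: lc}. Let $\Omega=[K]^\ell$. A tuple
$(x^1,\dots,x^t)\in\Omega^t$ is \emph{balanced} if
\[|\{a\in[t]:x^a_i\le h\}|\le(h+1)t/K
\qquad\text{for all }i\in[\ell],\ h\in[K].\]
A set $S\subseteq\Omega$ is \emph{hitting} if it contains a member of
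every balanced $t$-tuple.

\begin{lemma}\label{lem: dual}
There is a constant $t$, depending only on $K$ and $\ell$, for which
balanced $t$-tuples exist and the following holds. For every hitting set
$S$, there are weights $w_{ih}\ge0$ with sum $1$ such that $S$ contains
every $x\in\Omega$ with
\[\Phi(x):=\sum_{i\in[\ell],\,h\in[K]}w_{ih}
\big(\mathbf 1[x_i\le h]-h/K\big)\le1/K .\]
\end{lemma}
\begin{proof}
Call a subset of $\Omega$ \emph{feasible} if it carries a probability
distribution with $\Pr[x_i\le h]-h/K\le1/K$ for all $i,h$. The uniform
distribution shows that $\Omega$ is feasible. For each feasible subset,
fix such a distribution with rational probabilities, and let $t$ be a
common denominator of all of them. Then every feasible subset contains
all the members of some balanced $t$-tuple.

Consequently, if $S$ is hitting, then $\Omega\setminus S$ is not feasible.
If it is empty, any weights will do. Otherwise, the minimax theorem
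gives weights with $\Phi(x)>1/K$ for all $x\in\Omega\setminus S$.\qed
\end{proof}

Fix this $t$ and an instance of Label Cover. For $u\in U$, $u'\in U'$ and
$x,x'\in\Omega$, say that $(u,x)$ and $(u',x')$ \emph{conflict} if there is
an edge $e=(u,u')$ with
\[x_i+x'_{\pi_e(i)}=K+1\qquad\text{for all }i\in[\ell].\]

\begin{lemma}\label{lem: conflict}
Suppose that every labeling satisfies less than an $\eta$ fraction of
the edges. If a hitting set $S_u$ is chosen for every vertex $u$, then
some pairs $(u,x)$ and $(u',x')$ with $x\in S_u$ and $x'\in S_{u'}$
conflict.
\end{lemma}
\begin{proof}
Let $w^u$ and $\Phi_u$ be given by Lemma~\ref{lem: dual} for $S_u$. Label
the vertices independently, giving $u$ the label $i$ with probability
$\sum_hw^u_{ih}$. Some edge $e=(u,u')$ is satisfied with probability less
than $\eta$. Let $p_k$ be the probability that $\pi_e$ maps the label of
$u$ to $k$, and let $p'_k$ be the probability that $u'$ gets the label
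$k$. Then $\sum_kp_kp'_k<\eta$.

Put $\kappa=1/(9K^2)$, and call $k$ \emph{minor} if
$\max\{p_k,p'_k\}\le\kappa$. For the minor $k$, choose $x'_k\in[K]$
independently and uniformly at random. For the other $k$, set $x'_k=1$ if
$p_k\ge p'_k$, and $x'_k=K$ otherwise. Put $x_i=K+1-x'_{\pi_e(i)}$, so that
$(u,x)$ and $(u',x')$ conflict.

Group the terms of $\Phi_u(x)$ by $k=\pi_e(i)$. The contribution of $k$
has absolute value at most $p_k$. There are three cases.
\begin{itemize}
\item If $k$ is not minor and $p_k\ge p'_k$, then $x_i=K$ for the relevant
$i$, and the contribution is at most $0$.
\item If $k$ is not minor and $p_k<p'_k$, then $p_k\le p_kp'_k/\kappa$.
Together, these $k$ contribute at most $\eta/\kappa=1/(2K)$.
\item The contributions of the minor $k$ are independent and have mean
zero. Their total variance is at most $\kappa\sum_kp_k=\kappa$. By
Chebyshev's inequality, their sum exceeds $1/(2K)$ with probability at
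most $4K^2\kappa=4/9$.
\end{itemize}
Thus, $\Phi_u(x)>1/K$ with probability at most $4/9$. With the first two
cases exchanged, the same argument applies to $\Phi_{u'}(x')$. Hence, for
some outcome, $x\in S_u$ and $x'\in S_{u'}$.\qed
\end{proof}

We now construct the matrix. By adding isolated vertices, we may assume
that $|U|=|U'|=N$ and that $N$ is large. Let
$\beta=\lceil2K\log_2N\rceil$ and $d=t\beta$. The bit positions $f\in[d]$
are divided into $t$ \emph{segments} of length $\beta$. For a balanced
tuple $\tau=(x^1,\dots,x^t)$, write $\tau[f]=x^{\lceil f/\beta\rceil}$.
Choose a prime $P$ with $d^2\le P\le2d^2$ and a surjection
$\psi:\mathbb F_P\to[d]\times[d]$.

A \emph{row group} is a triple $(u,\tau,\alpha)$, where $u\in U$, $\tau$ is
a balanced tuple, and $\alpha\in\mathbb F_P^4$. It has one row for each
$z\in\{0,1\}^d$. \emph{Column groups} $(u',\tau',\alpha')$ with $u'\in U'$,
and their columns $z'$, are defined in the same way. To define the block
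of $A$ between two groups, let
$(f,f')=\psi(\langle\alpha,\alpha'\rangle)$. The entry $(z,z')$ of the block
is
\[\begin{cases}
z_fz'_{f'}&\text{if $(u,\tau[f])$ and $(u',\tau'[f'])$ conflict,}\\
0&\text{otherwise.}\end{cases}\]
The number of groups on each side is
$\Gamma=O(N\log^8N)\le N^2\le2^{d/K}$. So $A$ is an $n\times n$ matrix with
$2^d\le n=\Gamma2^d\le2^{d(1+1/K)}$, and it is constructed in polynomial
time.

\begin{lemma}\label{lem: yes}
If some labeling $\sigma$ satisfies all edges, then $A$ can be ordered so
that its ones are partitioned into at most $n^{1+5/K}$ rectangles.
\end{lemma}
\begin{proof}
Keep every group contiguous. In a group with vertex $u$ and tuple
$(x^1,\dots,x^t)$, sort the segments $a$ by increasing $x^a_{\sigma(u)}$.
Order the strings lexicographically, reading the segments in this order.

If $\tau[f]_{\sigma(u)}=h$, then $f$ is among the first $(h+1)d/K$ bits
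read, since $\tau$ is balanced. The strings with $z_f=1$ therefore form at
most $2^{(h+1)d/K}$ dyadic intervals of the group. In a nonzero block, the
corresponding values $h$ and $h'$ satisfy $h+h'=K+1$, because $\sigma$
satisfies the edge causing the conflict. The ones of the block thus form
at most $2^{d(1+3/K)}$ disjoint rectangles. There are
$\Gamma^2\le2^{2d/K}$ blocks.\qed
\end{proof}

\begin{lemma}\label{lem: no}
If every labeling satisfies less than an $\eta$ fraction of the edges,
then $\cor(A)\ge n^{2-3/K}$.
\end{lemma}
\begin{proof}
Fix any orders. They induce an order on the $2^d$ strings of each group.
Consecutive strings differ, so some bit changes at least $(2^d-1)/d$
times. Choose one such \emph{fast} bit for each group.

For each pair $(u,\tau)$, on either side, some bit $f(u,\tau)$ is chosen for
at least $P^4/d$ values of $\alpha$. The sets
$S_u=\{\tau[f(u,\tau)]:\tau\text{ balanced}\}$ are hitting. By
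Lemma~\ref{lem: conflict}, there are $(u,\tau)$ and $(u',\tau')$, with bits
$f=f(u,\tau)$ and $f'=f(u',\tau')$, such that $(u,\tau[f])$ and
$(u',\tau'[f'])$ conflict. Let $B,B'\subseteq\mathbb F_P^4$ be the sets of
$\alpha$ and $\alpha'$ for which these bits were chosen. Then
$|B||B'|\ge P^8/d^2\ge P^7$.

For a nontrivial additive character $\chi$ of $\mathbb F_P$, the matrix
with entries $\chi(\langle\alpha,\alpha'\rangle)$ has operator norm $P^2$.
Hence, for each $y\in\mathbb F_P$, the number of pairs in $B\times B'$ with
$\langle\alpha,\alpha'\rangle=y$ is at least
\[|B||B'|/P-P^2\sqrt{|B||B'|}>0 .\]
In particular, $\psi(\langle\alpha,\alpha'\rangle)=(f,f')$ for some pair.
The corresponding block has entries $z_fz'_{f'}$, and both bits are fast.

Take two rows $i_1<i_2$ that are consecutive within this block and differ
in $z_f$. Take two such columns $j_1<j_2$ that differ in $z'_{f'}$. Then
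\[A_{i_2j_2}-A_{i_1j_2}-A_{i_2j_1}+A_{i_1j_1}=\pm1 .\]
By telescoping, $A$ has a corner in $(i_1,i_2]\times(j_1,j_2]$. These
regions are pairwise disjoint, so there are at least $(2^d-1)^2/d^2$
corners. As $2^d\ge n^{1-1/K}$, this is at least $n^{2-3/K}$ for
large $N$.\qed
\end{proof}

Lemmata \ref{lem: yes} and \ref{lem: no} with $K=\lceil6/\epsilon\rceil$
yield the following theorem.

\begin{theorem}\label{theo: hard}
For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish the following
two cases for an $n\times n$ 0-1 matrix $A$.
\begin{enumerate}
\item In some orders of the rows and columns, the ones of $A$ can be
partitioned into at most $n^{1+\epsilon}/4$ rectangles. In particular,
$\cor(A)\le n^{1+\epsilon}$.
\item $\cor(A)\ge n^{2-\epsilon}$. In particular, in all orders, every such
partition has at least $n^{2-\epsilon}/4$ rectangles.
\end{enumerate}
\end{theorem}

\begin{corollary}
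For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex
graphs that have a signed tree model with $O(n^{1+\epsilon})$ transversal
pairs from those that require $\Omega(n^{2-\epsilon})$ pairs.
\end{corollary}
\begin{proof}
Consider the bipartite graph of $A$. The rectangles in
Lemma~\ref{lem: yes} are disjoint products of dyadic intervals. Hence,
they are noncrossing transversal pairs of any binary tree that has a
complete binary subtree on each group. Conversely, a model with $s$ pairs
gives $\cor(A)=O(s)$ by \cite[Theorem 1]{BGKM}.\qed
\end{proof}

\section{Potential extensions}

Theorem~\ref{theo: corners} does not match the $O(m)$ query time that is
available when the orders are known. It also gives no saving for
$m\ge n^{2/(\omega-1)}$. If $\omega$ can be taken arbitrarily close to $2$,
then it gives truly subquadratic time whenever $m\le n^{2-\delta}$ for a
constant $\delta>0$. We do not know how to obtain this range
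unconditionally. Theorem~\ref{theo: hard} is no obstacle to either
improvement. Its matrices have rank at most $\Gamma^2\le n^{2/K}$, so they
are hard to order but easy to multiply by.

The algorithms of \cite{JKLP} are deterministic and avoid fast matrix
multiplication. Our query algorithm has neither property, and with the
cubic algorithm as a subroutine it saves nothing. It would be
interesting to know whether hidden orders can be exploited without fast
matrix multiplication, and whether the preprocessing can be made nearly
quadratic.

\end{document}
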